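# MULTIPLE DESCENT OF MEMORIZATION IN KOLMOGOROV–ARNOLD NETWORKS: ONE PEAK PER INTERACTION ORDER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Kolmogorov–Arnold Network (KAN) that fits a corrupted label also changes its predictions on clean inputs. When training samples do not interact, this damage is known to fall as $1/G$ with the grid size $G$ at a fixed level of fitting. We determine what happens when they do interact. For infinitely wide B-spline KANs of any depth at least two on $d$ inputs, the damage has $d$ peaks in $G$. They occur where the effective sample size equals $G,G^2,\ldots,G^d$, and the $1/G$ law is the last descent. Before each peak, refining the grid increases the damage and slowing the fit does not reduce it. For two layers we obtain the law at every finite width. For $d\ge3$ we then characterize all grid schedules under which interpolation of noisy labels is consistent. For smooth targets of interaction order $k<d$, with $k$ at most the spline degree, the best risk over all grids is $N^{-1/(2k+1)}$ up to logarithms. All results concern the frozen tangent kernel.

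## 1 INTRODUCTION

The grid size $G$ is the main capacity control of a KAN (Z. Liu et al., 2025). With noisy measurements, one needs to know which grids allow the network to fit the noise without harming its predictions.

Anonymous (2027) separate the fraction $\alpha$ of a corruption that is fitted from the population damage $M$ that it causes. For two layers and fixed spline degree they obtain $M=\Theta(\alpha^2/G)$, and they conclude that finer grids are safer at matched fit. Their derivation treats the Gram matrix as nearly diagonal. Once there are more samples than knots, however, many samples share each basis function. This is the usual case: their matched-fit experiment has 2048 samples and $G\le32$.

We remove the diagonal approximation. With $N$ samples, and up to logarithms and a lower-order term, the law is

$$M\;\asymp\;\alpha^2\sum_{k=1}^{d}\frac{G^k}{(\alpha N+G^k)^2}.\tag{1}$$

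Composing splines creates features that two inputs share only if they are close in $k$ coordinates at once. There are about $G^k$ locations for such features. When $\alpha N\ll G^k$, a corrupted label has its location to itself and affects a fraction $G^{-k}$ of the population. When $\alpha N\gg G^k$, it is averaged with other labels. Each order $k$ does most harm at the crossover.

**Our contributions.**

- **The scaling law with interacting samples.** We determine $M$ up to constants at any depth and training time, including at the peaks (Theorem 2).
- **The role of width.** For two layers of any width $m$, each $G^k$ is replaced by $\min(G^k,mG)$ (Theorem 4).
- **A classification of interpolating KANs.** We give a necessary and sufficient condition for consistency over all grid schedules, and the optimal rate (Theorems 5, 7 and 8).

## 2 Related Work

Existing KAN theory addresses optimization and controlled estimators. It includes spectral bias (Y. Wang et al., 2025), convergence and generalization of gradient descent (Gao & Tan, 2024; P. Wang et al., 2026), and rates for spline estimators and curvature penalties (W. Liu et al., 2025; Bagrow, 2026). Ni et al. (2026) observe that the advantage of KANs narrows when the target couples coordinates. The closest work is Anonymous (2027), from which we take the definitions of fit and memorization and the comparison at matched fit.

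Multiple descent is known for inner-product kernels when the dimension diverges (Liang et al., 2020; Ghorbani et al., 2021; Misiakiewicz, 2022; Xiao et al., 2022). The idea that unlearned high orders act as a ridge comes from this literature. Our spectral expression has the form found by Tsigler & Bartlett (2023) for sub-Gaussian features. Barzilai & Shamir (2024) give upper bounds for general kernels in terms of the condition number of a tail Gram matrix. Here the dimension is fixed, the features are sparse, and nearly coincident samples make that condition number large. We instead follow the posterior covariance one sample at a time, in the spirit of randomly pivoted Cholesky (Chen et al., 2022).

In fixed dimension, interpolation with common kernels is inconsistent (Rakhlin & Zhai, 2019; Buchholz, 2022). Haas et al. (2023) restore consistency by adding a designed spike to the kernel or activation. In our setting nothing is added, and the grid alone moves the network in and out of the consistent regime.

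## 3 Preliminaries and Memorization Setup

**B-spline KANs** Let $B$ be the cardinal B-spline of degree $p\ge1$, supported on $[0,p+1]$. Fix $\tau>0$ and put

$$\varphi(x)=\tau d^{-1/2}\big(B(Gx_i-b)\big)_{i\le d,\;b\in\mathbb Z},\qquad x\in[0,1]^d.$$

We call the coordinates of $\varphi$ *atoms*, and write $\varphi_i$ for the $i$th block. A KAN of depth $L\ge2$ and width $m$ is

$$u^{(1)}_j=\langle w_j,\varphi(x)\rangle,\qquad u^{(\ell+1)}_j=\tau m^{-1/2}\sum_{i,b}w^{(\ell+1)}_{jib}B\big(u^{(\ell)}_i-b\big),$$

with standard Gaussian coefficients and output $u_1^{(L)}$. Hidden values are measured in knot spacings, on a grid without boundary. This initialization keeps edge slopes bounded as $G$ grows.

**KAN neural tangent kernel** Let $\Sigma_1(x,x')=\langle\varphi(x),\varphi(x')\rangle$. For a centered Gaussian field $u$ with covariance $\Sigma_\ell$, define

$$\Sigma_{\ell+1}(x,x')=\tau^2\,\mathbb E\sum_bB(u(x)-b)\,B(u(x')-b).$$

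Define $\dot\Sigma_{\ell+1}$ in the same way with $B'$ in place of $B$. The infinite-width tangent kernel (Jacot et al., 2018) is

$$K=Z^{-1}\sum_{\ell=1}^L\eta_\ell\,\Sigma_\ell\prod_{r=\ell+1}^L\dot\Sigma_r.\tag{2}$$

The layerwise learning rates are fixed, with $\eta_1=1$ and $\eta_\ell\ge0$. The constant $Z$ ensures $K(x,x)\le1$. The *first-layer kernel*, with $\eta_\ell=0$ for $\ell\ge2$, corresponds to the first-layer dominance assumed by Anonymous (2027).

**Memorization** The inputs $X=(x^{(1)},\ldots,x^{(N)})$ are i.i.d. with a density $\rho$ bounded above and away from zero. Write $\|\cdot\|$ for the $L^2(\rho)$ norm and $\mathbf K=K(X,X)$. Under MSE gradient flow, the response to a unit corruption of label $c$ is

$$\Delta_c(x,t)=K(x,X)\,\mathbf K^{\dagger}\big(I-e^{-\mathbf Kt/N}\big)e_c.$$

The corruption fit, memorization and footprint are

$$\alpha(t)=\mathbb E\,\Delta_c(x^{(c)},t),\qquad M(t)=\mathbb E\|\Delta_c(\cdot,t)\|^2,\qquad V(t)=M(t)/\alpha(t)^2.$$

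Independent centered noise of variance $\sigma^2$ on all labels adds exactly $\sigma^2NM(t)$ to the test error.

**Constants** Fix $\gamma\ge1$. The positive constants $C$ and $\kappa$, and those in $\lesssim$ and $\asymp$, may depend on $d,p,L,\tau,\eta,\gamma$ and the bounds on $\rho$. They never depend on $N$, $G$, $m$ or $t$.

## 4 How the Grid Controls Memorization: The Full Scaling Law

This section states the law, then treats finite width and coarse grids. Kernel lemmas are in Appendix A and the proofs are in Appendix B.

**Definition 1** (Effective sample size and spectral footprint)**.** *Put $n=\min(t,N)$. If $T$ is the integral operator of a kernel on $L^2(\rho)$, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$, put*

$$\Psi_n=\Psi_n(T)=\sum_j\min(\mu_j,1/n)^2.$$

### 4.1 Population Footprint: One Peak per Interaction Order

**Theorem 2** (Scaling law for memorization)**.** *Let $t\in(0,\infty]$ and $n\le\gamma G^d$. If $d\le2$, assume also that $t\le\gamma N$. Then $\alpha(t)\asymp n/N$ and $V(t)\asymp\Psi_n$. Moreover,*

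$$\sum_{k=1}^d\frac{G^k}{(n+G^k)^2}\;\lesssim\;\Psi_n\;\lesssim\;\sum_{k=0}^d\frac{G^k\log^d(e+n/G^k)}{(n+G^k)^2}.\tag{3}$$

*The term $k=0$ is absent for the first-layer kernel.*

For the first-layer kernel and $G\ge n$, this recovers $M\asymp\alpha^2/G$. Since $n\asymp\alpha N$, comparing grids at matched fit means fixing $n$ up to constants. Substitution in (3) gives the whole curve.

**Corollary 3** (Multiple descent at matched fit)**.** *Under the assumptions of Theorem 2, $NM\asymp\alpha$ at each grid $G\asymp n^{1/k}$, $1\le k\le d$. For $1\le k<d$, up to a factor $\log^d(e+n)$,*

$$NM\asymp\begin{cases}\alpha^2N/G^{k+1},& n^{1/(k+1)}\le G\le n^{2/(2k+1)},\\[2pt] G^k/N,& n^{2/(2k+1)}\le G\le n^{1/k}.\end{cases}$$

The $d$ peaks have comparable heights, and the valleys between them are polynomially deep. In the second range, finer grids are more harmful at matched fit. The damage there does not depend on $\alpha$, so stopping earlier gains at most a logarithmic factor within that range.

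### 4.2 Finite Width: The Parameter Count Truncates the Peaks

The first-layer kernel of a two-layer KAN of width $m$ is

$$K^{(m)}(x,x')=\frac{\tau^2\Sigma_1(x,x')}{Zm}\sum_{j=1}^mD_j(x)D_j(x'),\qquad D_j(x)=\sum_bw^{(2)}_{jb}B'\big(u_j^{(1)}(x)-b\big).$$

Here we draw the $w^{(2)}_{jb}$ independently from a fixed bounded law with mean zero and unit variance, and take $Z$ large enough that $K^{(m)}(x,x)\le1$. We average $\alpha$ and $M$ over the initialization too.

**Theorem 4** (Scaling law at every width)**.** *Let $m\ge1$, $G\ge C$, $t\le\gamma N$ and $n\le\gamma G^d$. Put $P_k=\min(G^k,mG)$. For the kernel $K^{(m)}$, we have $\alpha(t)\asymp\min(n,mG)/N$ and*

$$\sum_{k=1}^d\frac{P_k}{(n+P_k)^2}\;\lesssim\;\frac{N^2}{n^2}M(t)\;\lesssim\;\sum_{k=1}^d\frac{P_k\log^d(e+n/P_k)}{(n+P_k)^2}.$$

The peak at $G=n^{1/k}$ survives when $m\gtrsim n^{1-1/k}$. Moderate width already breaks monotonicity. For $d\ge2$ and $1\ll m\le\sqrt n$ there are peaks at $G=n/m$ and $G=n$, with a dip by a factor of about $\sqrt m$ between them.

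### 4.3 Coarse Grids: Interpolation Stays Malign

Theorem 2 allows a bounded number of samples per cell of the tensor grid. Beyond that range, interpolation has no further valley.

**Theorem 5** (No descent on coarse grids)**.** *For every $d\ge1$, if $N\ge\max(G^d,C)$, then $NM(\infty)\gtrsim1$.*

## 5 Which Grids Interpolate Safely? A Classification

Let $y^{(c)}=f^*(x^{(c)})+\epsilon_c$, with independent centered noise of variance $\sigma^2>0$. Gradient flow from the zero function converges to the minimum-norm interpolant $\hat f$ for the kernel (2). Its risk is $\mathcal R=\mathbb E\|\hat f-f^*\|^2$. Constants may now depend on $f^*$ and $\sigma$.

**Definition 6** (Interaction order)**.** *The order of a nonconstant $f^*\in L^2$ is the least $k$ such that $f^*$ is a sum of $L^2$ functions of $k$ coordinates each.*

**Theorem 7** (Consistency criterion)**.** *Let $d\ge3$, let $f^*$ have order $k$, and let $G=G(N)$ be any sequence. Then $\mathcal R\to0$ as $N\to\infty$ if and only if*

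$$\frac N{G^k}\to\infty,\qquad\frac N{G^d}\to0,\qquad\min_{1\le j\le d}\Big|\log\frac N{G^j}\Big|\to\infty.\tag{4}$$

A target of order $k$ thus has exactly $d-k$ safe windows $G^j\ll N\ll G^{j+1}$. A target of full order has none.

**Theorem 8** (Optimal grid and saturation)**.** *Let $d\ge3$, let $f^*$ have order $k$, and let $N\ge C$.*

*(a) For every $G$, $\mathcal R\gtrsim N^{-1/(2k+1)}$.*

*(b) Suppose that $k\le\min(p,d-1)$ and that the components of $f^*$ are $s$-Hölder with $0<s\le1/4$. Then $G=\lceil N^{1/(2s+k)}\rceil$ gives $\mathcal R\lesssim N^{-2s/(2s+k)}\log^CN$, uniformly over Hölder balls.*

The exponent in (b) is minimax for interaction models (Stone, 1982; 1994), and it meets (a) at $s=1/4$. Interpolating KANs are therefore minimax up to logarithms exactly when $s\le1/4$. For every smoother target, the bottom of the valley, $G\asymp N^{2/(2k+1)}$, is optimal up to logarithms.

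## 6 Conclusion

Memorization in wide KANs rises and falls once for each interaction order. This determines when refining the grid helps, when slower fitting helps, and when interpolation is consistent.

The results concern frozen kernels without a SiLU branch, at a fixed initialization scale. We do not track the dependence on $p$. The finite-width law covers two layers and $t\lesssim N$. The footprint is determined up to constants by $\Psi_n$, while the explicit bounds (3) leave a logarithmic gap between the peaks.

## REFERENCES

A. Ali, J. Z. Kolter, R. Tibshirani. A continuous-time view of early stopping for least squares regression. *AISTATS*, 2019.

Anonymous. Scaling laws and mitigation of memorization in Kolmogorov Arnold networks. Under review at *ICLR*, 2027.

F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.

J. Bagrow. KANs need curvature: penalties for compositional smoothness. arXiv:2605.02190, 2026.

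D. Barzilai, O. Shamir. Generalization in kernel regression under realistic assumptions. *ICML*, 2024.

S. Buchholz. Kernel interpolation in Sobolev spaces is not consistent in low dimensions. *COLT*, 2022.

Y. Chen, E. Epperly, J. Tropp, R. Webber. Randomly pivoted Cholesky. arXiv:2207.06503, 2022.

A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks. *NeurIPS*, 2016.

Y. Gao, V. Tan. On the convergence of (stochastic) gradient descent for Kolmogorov–Arnold networks. arXiv:2410.08041, 2024.

B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.

M. Haas, D. Holzmüller, U. von Luxburg, I. Steinwart. Mind the spikes. *NeurIPS*, 2023.

D. Holzmüller. On the universality of the double descent peak in ridgeless regression. *ICLR*, 2021.

A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel. *NeurIPS*, 2018.

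T. Liang, A. Rakhlin, X. Zhai. On the multiple descent of minimum-norm interpolants and restricted lower isometry of kernels. *COLT*, 2020.

W. Liu, E. Chatzi, Z. Lai. On the rate of convergence of Kolmogorov-Arnold network regression estimators. arXiv:2509.19830, 2025.

Z. Liu et al. KAN: Kolmogorov–Arnold networks. *ICLR*, 2025.

T. Misiakiewicz. Spectrum of inner-product kernel matrices in the polynomial regime and multiple descent phenomenon in kernel ridge regression. arXiv:2204.10425, 2022.

Y. Ni, Y. Guo, J. Luo, W. Wu, L. Huang. Kolmogorov-Arnold networks: curse of dimensionality and structural bias. arXiv:2610.21480, 2026.

M. Opper, F. Vivarelli. General bounds on Bayes errors for regression with Gaussian processes. *NeurIPS*, 1998.

A. Rakhlin, X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*, 2019.

C. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 1982.

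C. Stone. The use of polynomial splines and their tensor products in multivariate function estimation. *Ann. Statist.*, 1994.

A. Tsigler, P. Bartlett. Benign overfitting in ridge regression. *JMLR*, 2023.

P. Wang, J. Zhou, P. Liznerski, M. Kloft. Optimization, generalization and differential privacy bounds for gradient descent on Kolmogorov-Arnold networks. arXiv:2601.22409, 2026.

Y. Wang, J. Siegel, Z. Liu, T. Hou. On the expressiveness and spectral bias of KANs. *ICLR*, 2025.

L. Xiao, H. Hu, T. Misiakiewicz, Y. Lu, J. Pennington. Precise learning curves and higher-order scaling limits for dot product kernel regression. *NeurIPS*, 2022.

## A Kernel Lemmas

Let $\mathcal H$ be the RKHS of $K$. A point $x$ has *cell index* $\lfloor Gx\rfloor$ and *phase* $Gx-\lfloor Gx\rfloor$. Put $v=|\varphi|^2$ and $\theta=\varphi/\sqrt v$, and write $v',\theta',\varphi'$ for their values at $x'$. The value $v$ depends only on the phase. Each $\Sigma_\ell(x,x)$ is a continuous function of $v$ with values in $[\tau^2/(p+1),\tau^2]$.

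Two points *overlap in coordinate $i$* if some atom of block $i$ is nonzero at both. This forces $|x_i-x_i'|<(p+1)/G$. They *overlap fully* if they overlap in every coordinate.

Let $\mathsf E_i$ average over the $i$th cell index, with the phase and the other indices fixed. These are commuting orthogonal projections for Lebesgue measure. Put $\Pi_S=\prod_{i\in S}(I-\mathsf E_i)$.

We use two facts about $\Psi$. The first follows from the Eckart–Young theorem and the second from the definition:

$$\Psi_n(T)=\min_R\Big\{\frac{\operatorname{rank}R}{n^2}+\|T-R\|_{\rm HS}^2\Big\},\qquad\Psi_n\ge\min(1,n'/n)^2\,\Psi_{n'}.\tag{5}$$

**Lemma 9** (Interaction expansion)**.** *There are positive semidefinite (PSD) kernels $a_r$ and a continuous function $\omega>0$ such that*

$$K=\sum_{r\ge0}a_r(v,v')\langle\theta,\theta'\rangle^r,\qquad\sum_{r\ge j}a_r(v,v)\ge\kappa^{j+1},\qquad K\succeq\kappa\,\omega(v)\omega(v')\,\Sigma_1\dot\Sigma_2.\tag{6}$$

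*Moreover, $K=\sum_{S\subseteq[d]}K_S$. Each $K_S$ is PSD, depends only on the phases and the cell indices in $S$, and vanishes unless its arguments overlap in every $i\in S$. Every $h\in\mathcal H$ splits as*

$$h=\sum_Sh_S,\qquad\mathsf E_ih_S=h_S\ \ (i\notin S),\qquad\|h_S\|^2\lesssim G^{-|S|}\|h\|_{\mathcal H}^2.\tag{7}$$

*Proof.* **Expansion.** We use Hermite expansions as in Daniely et al. (2016). For centered Gaussians with variances $s,s'$ and correlation $\varrho$, Mehler's formula gives $\mathbb E F(u)F(u')=\sum_j\hat F_j(s)\hat F_j(s')\varrho^j$. Series of the form (6) with PSD coefficients are closed under sums, products, and multiplication by $g(v)g(v')$. Induction on the layer gives the expansion.

**Lower bounds.** Since $B\ge0$ is supported on the positive axis, integration by parts gives $\mathbb EB'(u)=\mathbb E[uB(u)]/s>0$. For $\ell\ge3$, keep only the term $b=j=0$ of $\dot\Sigma_\ell$. This gives the last claim of (6), coefficient by coefficient.

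Hence $\sum_{r\ge j}a_r(v,v)\gtrsim\varepsilon^2$, where $\varepsilon$ is the $L^2[-1,1]$ distance from $B'$ to polynomials of degree less than $j$. Since $B'=0$ on $[-1,0)$, the best polynomial has norm at most $\varepsilon$ there. By Legendre expansion its norm on $[0,1]$ is at most $C^j\varepsilon$. Thus $(1+C^j)\varepsilon\ge\|B'\|_{L^2[0,1]}>0$.

**Orders.** Expand the powers of $\langle\theta,\theta'\rangle=\sum_i\langle\theta_i,\theta_i'\rangle$. Let $K_S$ collect the monomials that involve exactly the blocks in $S$. It has the stated properties, and $|K_S|\le1$. Its support and the Schur test show that its integral operator satisfies

$$\|T_S\|_{\rm op}+\|T_S\|_{\rm HS}^2\lesssim G^{-|S|}.\tag{8}$$

Decomposing $h$ with minimal norm among the RKHSs of the $K_S$ gives (7). □

**Lemma 10** (Spectral staircase)**.** *The bounds (3) hold for $n\le\gamma G^d$, without the term $k=0$ for the first-layer kernel. Also $\operatorname{tr}T_{[d]}\gtrsim1$.*

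*Proof.* **Lower bound.** Fix $|S|=k\ge1$. A *slab* is a set with prescribed cell indices in $S$. Within a slab, $K_S$ is a continuous function of the two phases that depends on neither the slab nor $G$. By (6) it is positive on the diagonal. So it is at least $\kappa$ when both phases lie in some fixed open set $U$. This gives the trace bound.

Take the slabs whose indices are multiples of $p+1$, and in each take the indicator of the points with phase in $U$. These $\gtrsim G^k$ functions are orthogonal and $T_S$-orthogonal, with Rayleigh quotients $\gtrsim G^{-k}$. Since $T\succeq T_S$, we get $\Psi_n\gtrsim G^k\min(G^{-k},1/n)^2$.

**Analyticity below the top order.** Write $K=F(v,v',\Sigma_1)$. The function $F$ is real-analytic on positive definite $2\times2$ covariance matrices. Indeed, Gaussian expectations of bounded functions are analytic there. Each layer also preserves positive definiteness, because $(B(u-b))_b$ and $(B(u'-b))_b$ have disjoint supports with positive probability. By inclusion–exclusion,

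$$K_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}F\Big(v,v',\sum_{i\in S'}\langle\varphi_i,\varphi_i'\rangle\Big).$$

If $k=|S|<d$, every matrix here is positive definite, since an omitted block adds only to the diagonal. On a pair of closed cells, its entries are polynomials in the phases, taken from a finite list independent of $G$. So $K_S$ is one of finitely many analytic functions on $[0,1]^{2d}$.

**Upper bound.** By Bernstein's theorem, these functions are within $Ce^{-\kappa q}$ of polynomials of degree less than $q$ in each variable. Replace the nonzero pieces of $K_S$ by those polynomials. This gives an operator $R_S$ of rank at most $G^kq^d$ with

$$\|T_S-R_S\|^2_{\rm HS}\lesssim G^{-k}e^{-2\kappa q}.$$

If $k<d$ and $G^k\le n$, take $q=\lceil C\log(e+n/G^k)\rceil$. Otherwise take $R_S=0$ and use (8). Now apply (5) with $R=\sum_SR_S$. For the first-layer kernel, $K_\emptyset=0$. □

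Call two points *close* if $|x-x'|_\infty<2(p+1)/G$. A sample is *isolated* if no other sample is close to it. For a large constant $C_0$, define

$$\delta_c^{-1}=C_0\prod_{j\ne c:\ x^{(j)}\text{ close to }x^{(c)}}\frac{C_0}{G^2|x^{(j)}-x^{(c)}|_\infty^2}.$$

**Lemma 11** (A sample-dependent ridge)**.** *For distinct samples, $\mathbf K\succeq\operatorname{diag}(\delta_c)$. If $d\ge3$ and $N\lesssim G^d$, then*

$$\mathbb E\big[\delta_c^{-4/3}\mid x^{(c)}\big]\lesssim1,\qquad\mathbb E\big[\delta_c^{-4/3}\mathbf 1\{c\text{ not isolated}\}\big]\lesssim N/G^d.\tag{9}$$

*Proof.* **Separating two points.** If $x\ne x'$ overlap fully, there is a vector $\ell$, supported on the atoms active at $x$ or $x'$, with

$$\langle\ell,\theta\rangle=1,\qquad\langle\ell,\theta'\rangle=0,\qquad|\ell|\lesssim(G|x-x'|_\infty)^{-1}.\tag{10}$$

To see this, choose $i$ maximizing $|x_i-x_i'|$. Give each such atom $b$ of block $i$ the entry $b+\frac{p+1}2-Gx_i'$, which is bounded. We have $\sum_bB(z-b)=1$ and $\sum_b(b+\frac{p+1}2)B(z-b)=z$. So this vector is orthogonal to $\varphi'$, and its inner product with $\varphi$ is $\tau d^{-1/2}G(x_i-x_i')$. Rescaling gives (10).

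**Separating one sample from the rest.** Use the feature map $\bigoplus_rA_r(v)\otimes\theta^{\otimes r}$, where $A_r$ is a feature map of $a_r$. Fix $c$, with values $v_c,\theta_c$. List vectors $\ell_1,\ldots,\ell_j$ as follows: one vector (10) for each other sample that overlaps $x^{(c)}$ fully, and the $d$ vectors $\theta_{c,i}/|\theta_{c,i}|^2$. Put

$$h_c=\Big(\sum_{r\ge j}a_r(v_c,v_c)\Big)^{-1}\bigoplus_{r\ge j}A_r(v_c)\otimes\ell_1\otimes\cdots\otimes\ell_j\otimes\theta_c^{\otimes(r-j)}.$$

The associated function is $1$ at $x^{(c)}$ and $0$ at every other sample. By (6), $|h_c|^2\le\kappa^{-j-1}\prod_i|\ell_i|^2$.

**Combining the samples.** If samples $c$ and $c'$ are not close, some $\theta_{c,i}$ is orthogonal to every tensor factor of $h_{c'}$. Hence $h_c\perp h_{c'}$. If $n_c$ other samples are close to $c$, it follows that

$$\Big|\sum_cy_ch_c\Big|^2\le\sum_c(1+n_c)\,y_c^2|h_c|^2\le\sum_cy_c^2/\delta_c,$$

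using $1+n_c\le2^{n_c}$ and taking $C_0$ large. Every $y$ can thus be interpolated, and $y^\top\mathbf K^{-1}y\le\sum_cy_c^2/\delta_c$.

**Moments.** For $d\ge3$, the function $|z|^{-8/3}$ is locally integrable. By independence, the two expectations in (9) are at most $C(1+CG^{-d})^N$ and $C[(1+CG^{-d})^N-1]$. □

The next lemma holds for any kernel with $K(x,x)\le1$. Let $\lambda\ge0$ and $\beta=1/(1+\lambda)$. If $\lambda=0$, assume that Gram matrices are almost surely invertible. With $X_j$ the first $j$ samples, the posterior covariance is

$$\Gamma_j(x,x')=K(x,x')-K(x,X_j)\big(K(X_j,X_j)+\lambda I\big)^{-1}K(X_j,x').$$

We identify it with its integral operator and put $\mathsf m_q(j)=\mathbb E\operatorname{tr}\Gamma_j^q$.

**Lemma 12** (Posterior moments)**.** *We have $\mathsf m_2(j)\le4\Psi_{\beta j}$ and $\mathsf m_4(3j)\le\mathsf m_2(j)/(\beta j)^2$. If $\lambda>0$, then $\mathbb E\Gamma_j\succeq T(I+jT/\lambda)^{-1}$.*

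*Proof.* **One step.** Let $x=x^{(j+1)}$ and $g=\Gamma_j(\cdot,x)$. Then

$$0\preceq\Gamma_{j+1}=\Gamma_j-\frac{g\otimes g}{\Gamma_j(x,x)+\lambda}\preceq\Gamma_j-\beta\,g\otimes g,\qquad\mathbb E_x[g\otimes g]=\Gamma_j^2.$$

If $0\preceq A\preceq\Gamma$, then $\operatorname{tr}A^q\le\operatorname{tr}A\Gamma^{q-1}$ for $q=2,3$. For $q=3$ this follows from $\operatorname{tr}A^3\le\operatorname{tr}A^2\Gamma\le(\operatorname{tr}A^3\cdot\operatorname{tr}A\Gamma^2)^{1/2}$. Therefore

$$\mathsf m_q(j)-\mathsf m_q(j+1)\ge\beta\,\mathsf m_{q+1}(j),\qquad q=2,3.\tag{11}$$

All $\mathsf m_q$ are nonincreasing. Summing (11) gives $\beta j\,\mathsf m_3(2j)\le\mathsf m_2(j)$ and $\beta j\,\mathsf m_4(3j)\le\mathsf m_3(2j)$, which is the second claim.

**Closing the recursion.** Let $J=\#\{i:\mu_i>1/(\beta j)\}$ and $b_l=\mathsf m_2(l)-\sum_{i>J}\mu_i^2$. Since $\Gamma_l\preceq T$, Hölder's inequality gives $b_l\le J^{1/3}\mathsf m_3(l)^{2/3}$. If $b_j\le0$, the first claim holds. Otherwise (11) gives $b_{l+1}\le b_l-\beta b_l^{3/2}/\sqrt J$ for $l<j$, so

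$$b_{l+1}^{-1/2}\ge b_l^{-1/2}+\beta/(2\sqrt J).$$

Hence $b_j\le4J/(\beta j)^2$, and the first claim holds again.

**Lower bound.** This is the argument of Opper & Vivarelli (1998). For a feature map $\Phi$, the posterior covariance in feature space is $(I+\lambda^{-1}\sum_{c\le j}\Phi(x^{(c)})\otimes\Phi(x^{(c)}))^{-1}$. Apply Jensen's inequality to the operator-convex inverse. □

**Lemma 13** (Regularity inside a cell)**.** *Let $\lambda=0$, let $x^{(0)}$ have phase in $[\frac13,\frac23]^d$, and let $0<h\le\kappa$.*

*(a) If all samples are at $\ell_\infty$ distance at least $h/G$ from $x^{(0)}$, the posterior variance at $x^{(0)}$ is $\gtrsim h^{2p-1}$.*

*(b) There are fixed disjoint balls $U_1,\ldots,U_R\subset(-1,1)^d$ with the following property. If each set $x^{(0)}+(h/G)U_j$ contains a sample, that variance is $\lesssim h^{2p-1}$.*

*Proof.* **A spherical bump.** We use the following fact (Bach, 2017, Appendix D). On $\mathbb S^{D-1}$, the operator with kernel $\langle w,\theta\rangle_+^{p-1}$ acts on harmonics of degree $j\equiv p\pmod2$ by a scalar of modulus $\asymp(1+j)^{-(p-1+D/2)}$.

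Let $E$ be spanned by the atoms with $|b-\lfloor Gx^{(0)}_i\rfloor|\le3p+3$. Its dimension $D$ is fixed. For $i\ge2$, let $R_i$ flip the signs of the atoms of block $i$ that are active at $x^{(0)}$.

On the unit sphere of $E$, take a smooth bump of height $1$ and radius $\kappa h$ at $\theta(x^{(0)})$. Sum its signed images under the group generated by $R_2,\ldots,R_d$ and $-I$. Choose the signs so that the sum $\psi$ is odd under each $R_i$ and has parity $(-1)^p$. The squared $H^{p-1+D/2}$ norm of $\psi$ is $\lesssim h^{1-2p}$. Therefore

$$\psi(\theta)=\int\langle w,\theta\rangle_+^{p-1}g(w)\,dw,\qquad\|g\|_{L^2}^2\lesssim h^{1-2p},$$

with $g$ odd under each $R_i$.

**Part (a).** For standard Gaussian $w$ with projection $w_E$ on $E$, put

$$f(x)=\omega(v)\,\langle\varphi_1(x^{(0)}),\varphi_1(x)\rangle\;\mathbb E\Big[g\big(w_E/|w_E|\big)\mathbf 1\{|w_E|<1/\tau\}\,B'(\langle w,\varphi(x)\rangle)\Big].$$

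By (6), $\|f\|_{\mathcal H}^2\lesssim h^{1-2p}$. If $x$ does not overlap $x^{(0)}$ in coordinate $1$, the inner product vanishes. If it does not overlap in some $i\ge2$, then $R_i$ fixes $\varphi(x)$ and the expectation vanishes.

Otherwise $\varphi(x)\in E$. Since $B'(u)=u_+^{p-1}/(p-1)!$ for $u<1$, the expectation is a positive constant times $v^{(p-1)/2}\psi(\theta)$. The reflected bumps miss the nonnegative orthant. By (10), the original bump misses every sample.

So $f$ vanishes on the samples and $f(x^{(0)})\gtrsim1$. The posterior variance is at least $f(x^{(0)})^2/\|f\|_{\mathcal H}^2$.

**Part (b).** Put $z=G(x-x^{(0)})$, with $x$ in the cell of $x^{(0)}$. Say that a Hilbert-valued map has *smoothness* $s\le p$ if it is within $C|z|^s$ of a polynomial in $z$ of degree less than $p$ with bounded coefficients. Direct sums, tensor products and isometries preserve this property. The map $\varphi$ has smoothness $p$.

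Suppose a layer's Gaussian field $u$ has smoothness $p$ in $L^2$. Projecting the coefficients on its Gaussian span shows that it has smoothness $p$ in every $L^q$. Put $u_0=u(x^{(0)})$ and $\zeta=u-u_0$. Taylor expansion at $u_0$ to degree $p-1$ approximates $(B(u-b))_b$ within $C|\zeta|^p$. So this map, and hence the next Gaussian field, has smoothness $p$.

The same expansion of $(B'(u-b))_b$ is exact unless $|\zeta|\ge\operatorname{dist}(u_0,\mathbb Z)$, and then its error is at most $C|\zeta|^{p-1}$. Given $u_0$, the variable $\zeta$ is Gaussian with mean and standard deviation $O(a)$, where $a=|z|(1+|u_0|)$. The mean squared error is therefore

$$\lesssim\mathbb E\big[a^{2p-2}\min\{1,a^2/\operatorname{dist}(u_0,\mathbb Z)^2\}\big]\lesssim|z|^{2p-1}.$$

By (2), $K$ has a feature map $\Phi$ of smoothness $p-\frac12$. Let the $U_j$ be small balls around points that are unisolvent for polynomials of degree less than $p$. The Lagrange weights at $z=0$ are bounded, and they reproduce $\Phi(x^{(0)})$ within $Ch^{p-1/2}$. □

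**Lemma 14** (Approximation)**.** *Let $f^*$ have order $k$ and let $\varepsilon>0$. For all large $G$ there is $g\in\mathcal H$ with $\|f^*-g\|\le\varepsilon$ and $\|g\|_{\mathcal H}^2\le C_\varepsilon G^k$. If $k\le p$ and the components are $s$-Hölder with $s\le1$, one can achieve $\|f^*-g\|\lesssim G^{-s}$ with $\|g\|_{\mathcal H}^2\lesssim G^k\log^CG$.*

*Proof.* **Tensor splines.** It suffices to treat a continuous function $f$ of $x_1,\ldots,x_k$. Let

$$f_G=\sum_bf(b/G)\prod_{i\le k}B(Gx_i-b_i),$$

with $b/G$ clipped to the cube. Then $f_G\to f$ uniformly, at rate $G^{-s}$ in the Hölder case.

For $r\ge k$, multiply the term $b$ by $(\sum_{|b'-b_1|\le p}B(Gx_1-b'))^{r-k}$, which equals $1$ on its support. This represents $f_G$ by $O(G^k)$ orthogonal tensors of degree $r$ in $\varphi$. So $f_G$ has squared norm at most $C_rG^k$ in the RKHS of $\Sigma_1^r$.

**General case.** Let $\mathcal N_v$ be the centered Gaussian density of variance $v$, and put $\chi_r(v)=(B*\mathcal N_v)^{(r)}(0)$. By (6) and Mehler's formula,

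$$K\succeq\kappa_r\,(\omega\chi_r)(v)\,(\omega\chi_r)(v')\,\Sigma_1^r.$$

Thus $\|\omega\chi_rf_G\|_{\mathcal H}^2\le C_rG^k$ for $r\ge k$. It remains to approximate $1/\omega$ uniformly by combinations of these $\chi_r$.

Suppose a finite signed measure $\nu$ on the range of $v$ annihilates them all. Then $\int B*\mathcal N_v\,d\nu(v)$ is entire, and its derivatives of order at least $k$ vanish at $0$. It is therefore a polynomial that decays, so it is zero. Taking Fourier transforms gives $\int e^{-v\xi^2/2}d\nu=0$ for small $\xi$, and so $\nu=0$. The $\chi_r$ thus have dense span.

**The case $k\le p$.** Splines reproduce polynomials of degree at most $p$, with coefficients polynomial in $b$. Truncate these coefficients at $|b|\le\log G+p+1$. For each $j<p$ this gives $F=\sum_bc_bB'(\cdot-b)$ with $|c|\lesssim\log^CG$ and $\mathbb E(F(u)-u^j)^2\lesssim G^{-2}$.

We have $\dot\Sigma_\ell\succeq\tau^2|c|^{-2}\,\mathbb EF(u)F(u')$. Take $j=k-1$ for $\ell=2$ and $j=0$ for $\ell\ge3$, and keep the $j$th Mehler term in each case. Then

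$$K\succeq(\log G)^{-C}\chi(v)\chi(v')\,\Sigma_1^k,\qquad\chi=1+O(1/G).$$

Take $g=\chi f_G$. □

## B Proofs for Theorems 2, 4, 5, 7, 8

### B.1 Proof of Theorem 2

*Proof.* **Flow and ridge.** Let $g_t(s)=(1-e^{-st/N})/s$ and $H=\mathbb E_x[K(X,x)K(x,X)]\succeq0$. Then

$$NM(t)=\mathbb E\operatorname{tr}\big(g_t(\mathbf K)^2H\big),\qquad N\alpha(t)=\mathbb E\operatorname{tr}\big(\mathbf Kg_t(\mathbf K)\big).$$

Both are nondecreasing in $t$. With $\lambda=N/t$ we have $1\le(s+\lambda)g_t(s)\le2$, the usual comparison with ridge regression (Ali et al., 2019). By block inversion, the ridge response to the last sample $x=x^{(N)}$ is $\Gamma_{N-1}(\cdot,x)/(\Gamma_{N-1}(x,x)+\lambda)$. Hence

$$M(t)\asymp\mathbb E\frac{\|\Gamma_{N-1}(\cdot,x)\|^2}{(\Gamma_{N-1}(x,x)+\lambda)^2},\qquad\alpha(t)\asymp\mathbb E\frac{\Gamma_{N-1}(x,x)}{\Gamma_{N-1}(x,x)+\lambda}.\tag{12}$$

**Times $t\le\gamma N$.** Here $\Gamma_{N-1}(x,x)+\lambda\asymp1/\beta\asymp N/n$ and $t\le\gamma n$. The two numerators have means $\mathsf m_2(N-1)$ and $\mathbb E\operatorname{tr}\Gamma_{N-1}$. Apply Lemma 12, together with $\mathsf m_2(N-1)\ge\|\mathbb E\Gamma_{N-1}\|_{\rm HS}^2$. For every kernel bounded by $1$, this gives

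$$M(t)\asymp\frac{n^2}{N^2}\Psi_n,\qquad\frac nN\sum_j\min(\mu_j,1/n)\lesssim\alpha(t)\lesssim\frac nN.\tag{13}$$

By the proof of Lemma 10, $T$ has $\gtrsim G^d$ eigenvalues that are $\gtrsim G^{-d}$. So the last sum is $\gtrsim1$. With Lemma 10, this proves the theorem for $t\le\gamma N$.

**Later times.** Now $d\ge3$ and $n=N\le\gamma G^d$. Monotonicity gives $\alpha(t)\asymp1$ and $\Psi_N\lesssim M(t)\le M(\infty)$. It remains to show $M(\infty)\lesssim\Psi_N$. Set $\lambda=0$ and $\Delta_c=\Delta_c(\cdot,\infty)$.

**Isolated samples.** The leave-one-out variance is $1/(\mathbf K^{-1})_{cc}\ge\delta_c$. For an isolated sample, $\delta_c=1/C_0$. So isolated samples contribute at most $C_0^2\,\mathsf m_2(N-1)\lesssim\Psi_N$.

**Other samples.** Let $j=\lfloor N/2\rfloor$ and $J=\{j+1,\ldots,N\}$. The matrix $A=(\Gamma_j(x^{(c)},x^{(c')}))_{c,c'\in J}$ has inverse $(\mathbf K^{-1})_{JJ}$. By Lemma 11, $A\succeq\operatorname{diag}(\delta_c)_{c\in J}$. Block inversion then gives

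$$\sum_{c\in J}\delta_c\,\Delta_c\otimes\Delta_c\preceq\sum_{c,c'\in J}A_{cc'}\,\Delta_c\otimes\Delta_{c'}=\Gamma_j-\Gamma_N\preceq\Gamma_j.$$

The left side has the same nonzero spectrum as the Gram matrix of the functions $\sqrt{\delta_c}\,\Delta_c$. Comparing diagonal entries with eigenvalues gives $\sum_{c\in J}(\delta_c\|\Delta_c\|^2)^4\le\operatorname{tr}\Gamma_j^4$. By exchangeability, Lemma 12 and (5),

$$\mathbb E(\delta_c\|\Delta_c\|^2)^4\le2\,\mathsf m_4(j)/N\lesssim\Psi_N/N^3.$$

For $N<6$ this follows directly from $\mathsf m_4(j)\le\Psi_1$. Hölder's inequality and (9) now give

$$\mathbb E\big[\|\Delta_c\|^2\mathbf 1\{c\text{ not isolated}\}\big]\lesssim\Big(\frac{\Psi_N}{N^3}\Big)^{1/4}\Big(\frac N{G^d}\Big)^{3/4}=\Psi_N^{1/4}G^{-3d/4}\lesssim\Psi_N,$$

because $\Psi_N\gtrsim G^{-d}$. □

### B.2 Proof of Theorem 4

*Proof.* Let $T^{(m)}$ be the operator of $K^{(m)}$, let $T=\mathbb ET^{(m)}$, and put $P=mG$. Then $T$ is the operator of the first-layer kernel with $L=2$. By (13), it suffices to estimate the eigenvalues of $T^{(m)}$. Changing the density changes them by bounded factors, so assume that $\rho$ is uniform.

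The neurons are independent, and $\Sigma_1$ is supported on a set of measure $O(1/G)$. Hence

$$\operatorname{rank}T^{(m)}\lesssim P,\qquad\mathbb E\|T^{(m)}-T\|_{\rm HS}^2\lesssim1/P.\tag{14}$$

**Upper bound.** If $n\ge P$, then $P\asymp P_d$, and the rank bound gives $\Psi_n(T^{(m)})\lesssim P_d/n^2$. If $n\le P$, then (5) gives $\mathbb E\Psi_n(T^{(m)})\lesssim\Psi_n(T)+1/P$. In (3), the terms with $G^k>P$ are $\lesssim1/P$. Finally $1/P\lesssim P_d/(n+P_d)^2$, since $n\le\gamma P_d$.

**Mass in small eigenvalues.** Put $\Pi=\Pi_{[d]}$ and $T'=\Pi T^{(m)}\Pi$. By Lemma 9, $\mathbb ET'=\Pi T_{[d]}\Pi$. The support of $K_{[d]}$ gives $\operatorname{tr}(\mathsf E_iT_{[d]})\lesssim1/G$. Since $I-\Pi\preceq\sum_i\mathsf E_i$, we get $\mathbb E\operatorname{tr}T'\gtrsim1$ for large $G$. By (8) and (14), $\mathbb E\|T'\|_{\rm HS}^2\lesssim1/P_d$.

Apply $\min(\mu,A/P_d)\ge\mu-P_d\mu^2/A$ to the eigenvalues of $T'$, with a large constant $A$. Compression does not increase eigenvalues, so

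$$\mathbb E\sum_j\min\big(\mu_j(T^{(m)}),1/P_d\big)\gtrsim1.\tag{15}$$

Together with (13) and $\alpha\le\mathbb E\operatorname{rank}(\mathbf K)/N\lesssim P/N$, this proves the claim about $\alpha$.

**Lower bound.** By (5), it suffices to show $\mathbb E\Psi_{P_k}(T^{(m)})\gtrsim1/P_k$ for each $k$. Fix a small constant $\varepsilon$. If $G^k\le\varepsilon P$, then (3), (5) and (14) give

$$\mathbb E\Psi_{G^k}(T^{(m)})\ge\tfrac12\Psi_{G^k}(T)-C/P\gtrsim G^{-k}.$$

Otherwise $P_k\asymp P_d\asymp P$. The claim then follows from (15), the rank bound and Cauchy–Schwarz. □

### B.3 Proof of Theorem 5

*Proof.* **Memorization and the value of a sample.** Treat the test point $x^{(0)}$ as an additional exchangeable sample, a device also used by Holzmüller (2021). Let $Q$ be the inverse Gram matrix of all $N+1$ points. Write $\operatorname{Var}(Y)$ for the posterior variance at $x^{(0)}$ given a set $Y$.

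We have $\Delta_N(x^{(0)},\infty)=-Q_{0N}/Q_{00}$. Exchangeability, the AM–GM inequality and block inversion give

$$M(\infty)=\tfrac12\,\mathbb E\Big[\frac{Q_{0N}^2}{Q_{00}^2}+\frac{Q_{0N}^2}{Q_{NN}^2}\Big]\ge\mathbb E\frac{Q_{0N}^2}{Q_{00}Q_{NN}}=\mathbb E\Big[1-\frac{\operatorname{Var}(X_N)}{\operatorname{Var}(X_{N-1})}\Big].\tag{16}$$

The last integrand is nonnegative.

**A chain of replacements.** Fix $x^{(0)}$ as in Lemma 13. Such points have mass $\gtrsim1$. Put $h=h_0GN^{-1/d}\le h_0$. For a small constant $h_0$, the cube $O$ of radius $h/G$ around $x^{(0)}$ has mass at most $1/(2N)$. Let $W_j=x^{(0)}+(\varepsilon h/G)U_j$, with a small constant $\varepsilon$. Each $W_j$ has mass $\gtrsim1/N$.

Independently draw $z_1,\ldots,z_N$ from $\rho$ conditioned on $O^c$, and $y_j$ from $\rho$ conditioned on $W_j$. Put

$$Y_j=\{y_1,\ldots,y_j,z_{j+1},\ldots,z_N\},\qquad r_j=\frac{\operatorname{Var}(Y_j)}{\operatorname{Var}(Y_j\setminus\{y_j\})}\le1.$$

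Since $Y_j\setminus\{y_j\}\subset Y_{j-1}$, Lemma 13 gives

$$\prod_{j=1}^Rr_j\le\frac{\operatorname{Var}(Y_R)}{\operatorname{Var}(Y_0)}\le C\varepsilon^{2p-1}\le\tfrac12.$$

Thus $\sum_j(1-r_j)\ge\frac12$, and some $j$ has $\mathbb E(1-r_j)\ge1/(2R)$.

**Probability of that step.** Consider the event that $x^{(N)}\in W_j$, that each of $W_1,\ldots,W_{j-1}$ contains exactly one other sample, and that all remaining samples lie outside $O$. For $N\ge2R$ its probability is $\gtrsim N^{j-1}N^{-j}=1/N$. Given this event, the ratio in (16) has the law of $r_j$. Hence $M(\infty)\gtrsim1/N$. □

### B.4 Proofs of Theorems 7 and 8

*Proof.* Let $\mathcal If$ be the minimum-norm interpolant of the noiseless values of $f$. Then

$$\mathcal R=\mathbb E\|\mathcal If^*-f^*\|^2+\sigma^2NM(\infty).$$

**Upper bound on the bias.** We claim that if $N\le\kappa G^d$ with $\kappa$ small, then for every $g\in\mathcal H$,

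$$\mathbb E\|\mathcal If^*-f^*\|^2\lesssim\mathcal E:=\|f^*-g\|^2+\|g\|_{\mathcal H}^2/N.\tag{17}$$

Put $h=\mathcal If^*-g$ and $Y=\|g\|_{\mathcal H}^2+\sum_c(f^*-g)(x^{(c)})^2/\delta_c$. Lemma 11 gives $\|h\|_{\mathcal H}^2\le Y$, $\|\mathcal If^*\|_{\mathcal H}^2\le2Y$ and $\mathbb EY\lesssim N\mathcal E$. Let $\Omega$ be the set of points that are close to a sample.

*Outside $\Omega$.* Add the test point to the sample, with $Q$ as in B.3, and let $\mathbf f$ be the vector of values of $f^*$. The error at the test point is $(Q\mathbf f)_0/Q_{00}$, and $Q_{00}\ge1$. Lemma 11 for the enlarged sample gives

$$\mathbb E\sum_{c=0}^N\delta_c(Q\mathbf f)_c^2\le\mathbb E\,\mathbf f^\top Q\mathbf f\lesssim N\mathcal E.$$

Outside $\Omega$ we have $\delta_0=1/C_0$. By exchangeability, $\mathbb E\int_{\Omega^c}h^2\lesssim\mathcal E$.

*Inside $\Omega$.* Call the sample *sparse* if $\Omega$ meets at most $G/(2d)$ cells in each axis-parallel line of cells. Failure requires $\gtrsim G$ samples in one of $dG^{d-1}$ tubes, each of mass $O(G^{1-d})$. For small $\kappa$, Chernoff's bound shows that failure has probability at most $CG^de^{-G/C}$, even conditionally on one sample. Since $\|h\|^2\le Y$, Hölder's inequality and (9) bound its contribution by

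$$CN\mathcal E\,(G^de^{-G/C})^{1/4}\lesssim\mathcal E.$$

Now suppose the sample is sparse, and put $\bar h=h-h_{[d]}$ as in (7). Since $\Pi_{[d]}\bar h=0$, the function $\bar h$ is the orthogonal sum of the functions $\bar h_i=\mathsf E_i\Pi_{\{1,\ldots,i-1\}}\bar h$. Each $\bar h_i$ has equal squared mass on all cells of a line in direction $i$. So

$$\int_\Omega\bar h^2\le d\sum_i\int_\Omega\bar h_i^2\le\tfrac12\int\bar h^2.$$

By (7), $\|h\|^2\lesssim\int_{\Omega^c}h^2+G^{-d}Y$. Taking expectations proves (17).

**Lower bound on the bias.** As $G\to\infty$, the operator $\mathsf E_i$ converges strongly to integration over $x_i$. This is clear for continuous functions and extends by density. Since $f^*$ has order $k$, its Hoeffding decomposition has a nonzero component with $|S|=k$. Hence $\|\Pi_Sf^*\|\gtrsim1$ for large $G$.

On the other hand, $\Pi_S$ annihilates every $h_{S'}$ with $S\not\subseteq S'$. For $N\le G^k$, (7) and Lemma 11 give

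$$\mathbb E\|\Pi_S\mathcal If^*\|^2\lesssim G^{-k}\,\mathbb E\|\mathcal If^*\|_{\mathcal H}^2\lesssim N/G^k.$$

So for a small constant $\kappa_1>0$,

$$N\le\kappa_1G^k\quad\Longrightarrow\quad\mathcal R\gtrsim1.\tag{18}$$

**Theorem 7.** Put $r_j=N/G^j$. For $N\le G^d$, Theorem 2 gives

$$\sum_{j=1}^d\frac{r_j}{(1+r_j)^2}\lesssim NM(\infty)\lesssim\sum_{j=0}^d\frac{r_j\log^d(e+r_j)}{(1+r_j)^2}.\tag{19}$$

Under (4), the right side tends to zero. The bias tends to zero by (17) and Lemma 14.

Conversely, suppose $\mathcal R\to0$. Theorem 5 forces $N<G^d$ for large $N$. Then (19) gives the third condition in (4), and hence the second. The third condition and (18) give the first.

**Theorem 8(a).** If $N\ge G^d$, use Theorem 5. If $N\le G^k$, then (18) or (19) gives $\mathcal R\gtrsim1$. Otherwise $G^j\le N\le G^{j+1}$ for some $k\le j<d$. By (19) and the weighted AM–GM inequality,

$$\mathcal R\gtrsim\frac{G^j}N+\frac N{G^{j+1}}\ge\Big(\frac{G^j}N\Big)^{\frac{j+1}{2j+1}}\Big(\frac N{G^{j+1}}\Big)^{\frac j{2j+1}}=N^{-\frac1{2j+1}}\ge N^{-\frac1{2k+1}}.$$

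**Theorem 8(b).** Here $N\asymp G^{k+2s}=o(G^d)$. Combining (17), (19) and Lemma 14 gives

$$\mathcal R\lesssim G^{-2s}+\frac{G^k}N\log^CN+\frac N{G^{k+1}}.$$

The last term is $\asymp G^{2s-1}$, which is at most $G^{-2s}$ because $s\le1/4$. Hence $\mathcal R\lesssim G^{-2s}\log^CN\lesssim N^{-2s/(2s+k)}\log^CN$. □
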